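# Rebalancing Among Experts in Online Portfolio Selection: The Minimax Regret for All Numbers of Experts, Assets and Periods

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, He, Lin and Zhang aggregated $k$ Exponential Gradient experts on $m$ assets into a universal portfolio, with regret $O(\max\{m,k\}^2n^{3/4})$ over $n$ periods. We strengthen both the benchmark and the bound. Our benchmark is the best constantly rebalanced mixture of arbitrary experts. When the assets are included among the experts, it dominates both the best expert and the best constant rebalanced portfolio. We first give a strategy with regret at most $2\sqrt{(m-1)n\ln k}$. It takes $O(km)$ operations per period and needs neither the horizon nor a lower bound on the price relatives. Existing portfolio algorithms, run on the experts' returns, cannot guarantee sublinear regret once $k\ge2n$, whereas ours allows $k=e^{o(n/m)}$. We then determine the minimax regret up to absolute constants for every $n$, $m$ and $k$. It has a phase transition at $k=\sqrt{nm}$, and we find the exact leading constants on both sides.

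**Keywords** Online portfolio selection · Universal portfolio · Expert advice · Weak aggregating algorithm · Minimax regret

## 1 Introduction

Online portfolio selection studies how to distribute wealth repeatedly among assets without a statistical model of prices. Cover (1991) showed that an investor can match the growth rate of the *Best Constant Rebalanced Portfolio* (BCRP) on every market sequence. Strategies with this property are called universal.

A constant portfolio cannot react to the market, so it is natural to compete with adaptive experts as well. Yang et al. (2020) applied the *Weak Aggregating Algorithm* (WAA) to $k$ *Exponential Gradient* (EG) strategies with different learning rates. Without a positive lower bound on the price relatives, their strategy WAEG trails the best expert by at most $2^{5/4}\max\{m,k\}^2n^{3/4}$ in logarithmic wealth. Their main theorem states that a version restarted in stages is universal.

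Rebalancing can be profitable among experts, just as it can among assets. We therefore ask for universality with respect to all constantly rebalanced mixtures of the experts. The usual approach treats the experts as $k$ new assets, and its regret grows polynomially with $k$. It ignores that all the experts trade the same $m$ assets and announce their portfolios before the investor acts. We determine what this information is worth. For $2\le m\le k$, put

$$
\rho=\frac{nm}{k^2},\qquad L=\ln\frac e\rho,\qquad
\psi(n,m,k)=\begin{cases}k\ln(e\rho),&\rho\ge1,\\[2pt] n\ln\big(1+\min\{m,\sqrt{mL/n}\}\big),&\rho<1.\end{cases}\tag{1}
$$

The case $m>k$ reduces to $m=k$. Our results are as follows.

1. A modified WAA has regret at most $2\sqrt{(m-1)n\ln k}$ against all mixtures, for all $n$ at once (Theorem 1). This strengthens both guarantees of Yang et al. at the same order of computational cost (Corollary 1).
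2. The minimax regret is of order $\psi(n,m,k)$ for all values of the parameters, and one horizon-free strategy attains this order (Theorems 2 and 3).
3. The minimax regret equals $\frac{k-1}2\ln\frac{nm}{k^2}+O(k)$ when $k^2\le nm$. It equals $(1+o(1))\sqrt{(m-1)n\ln\frac{k^2}{nm}}$ when $L\to\infty$ and $mL=o(n)$. We also find its exact linear rate for exponentially many experts (Theorem 4).

Section 2 sets up the problem, and Section 3 discusses benchmarks, earlier work and the WAA. Section 4 presents the strategies and proves the upper and lower bounds. Section 5 evaluates the guarantees numerically, and Section 6 concludes.

## 2 Problem Setting

Let $\Delta_d$ be the probability simplex in $\mathbf R^d$. There are $m\ge2$ assets and $k\ge2$ experts. The experts are arbitrary; in particular, they may be EG strategies.

**Algorithm 1** Portfolio selection with expert advice

Set $S_0=1$. For $t=1,2,\dots$:

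1. The experts announce $\mathbf p_{t,1},\dots,\mathbf p_{t,k}\in\Delta_m$.
2. The investor chooses $\mathbf b_t\in\Delta_m$.
3. The price relative vector $\mathbf x_t\in[0,\infty)^m\setminus\{\mathbf 0\}$ is revealed, and $S_t=S_{t-1}\,(\mathbf b_t\cdot\mathbf x_t)$.

For $\mathbf u\in\Delta_k$, the *mixture* $\mathbf u$ holds $\mathbf p_t(\mathbf u)=\sum_ju_j\mathbf p_{t,j}$ and has wealth $S_n(\mathbf u)=\prod_{t\le n}\mathbf p_t(\mathbf u)\cdot\mathbf x_t$. The regret and the minimax regret are

$$
\mathrm{Reg}_n=\max_{\mathbf u\in\Delta_k}\ln S_n(\mathbf u)-\ln S_n,\qquad R(n,m,k)=\inf\sup\mathrm{Reg}_n .
$$

The infimum is over strategies, which may know $n$. The supremum is over sequences of advice and price relatives. We assume that some expert has a positive return in each period, since otherwise every mixture is ruined. In upper bounds we need only consider $\mathbf u$ with $S_n(\mathbf u)>0$.

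Define the *envelope* $\mathbf v_t$ of the advice, its mass, and the cumulative disagreement by

$$
v_{t,i}=\max_jp_{t,j,i},\qquad \mu_t=\sum_{i=1}^mv_{t,i},\qquad D_n=\sum_{t=1}^n(\mu_t-1).
$$

Then $\mathbf v_t\cdot\mathbf x_t>0$, $1\le\mu_t\le m$ and $D_n\le(m-1)n$. The investor knows $D_t$ before choosing $\mathbf b_t$.

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(q,p)$ for the relative entropy between Bernoulli laws.

## 3 Related Works

### 3.1 Benchmarks

The best mixture is at least as wealthy as the best expert. If the pool contains the $m$ experts that each hold a single asset, it is also at least as wealthy as BCRP.

It can exceed both by an exponential factor. Let the market alternate between $(1,0)$ and $(0,1)$. Let expert $j\in\{1,2,3\}$ hold the losing asset when $t\equiv j\pmod 3$ and the winning asset otherwise. Every expert is ruined, and for even $n$ BCRP ends with $2^{-n}$. The equal mixture ends with $(2/3)^n$.

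The function $R$ is nondecreasing in $k$ and $m$, because one can duplicate an expert or add an unused, worthless asset. Treating the experts as assets gives $R(n,m,k)\le R(n,k,k)$. Hence $R(n,m,k)=R(n,k,k)$ for $m\ge k$.

For $m\le k$ we have

$$
R(n,m,k)\ge\max\{\ln2,\ n\ln(m/n)\}.\tag{2}
$$

To see this, use the single-asset experts, and let $\mathbf x_t$ be the unit vector of the asset on which the investor puts least. Then $S_n\le m^{-n}$, while the empirical frequencies of the winners earn at least $n^{-n}$. Doing this for one period and then keeping prices constant gives regret at least $\ln m$.

### 3.2 Existing Works

The regret against BCRP alone is well understood. Cover and Ordentlich (1996) obtained $\frac{m-1}2\ln(n+1)+\ln2$, and Ordentlich and Cover (1998) found the minimax value. Cheap updates include EG (Helmbold et al. 1998), Soft-Bayes with regret $O(\sqrt{nm\ln m})$ (Orseau et al. 2017), and the methods of Tsai et al. (2023). Zimmert et al. (2022) and Jézéquel et al. (2022) obtained polylogarithmic and logarithmic regret in polynomial time. Jouanne et al. (2026) obtained $O(m\ln(nm))$ at a cost per period independent of $n$. Zhang et al. (2026) studied changing comparators.

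Mixtures of portfolio algorithms were used as a benchmark by Das and Banerjee (2011), whose guarantees require bounded gradients. Without that assumption, one can run the algorithms above on the experts' returns, and obtain $O(k\ln(nk))$ or $O(\sqrt{nk\ln k})$. Soft-Bayes can replace the factor $k$ by the number of experts that are best in some period, but this number may be $\min\{n,k\}$.

No method that allocates among the experts from their past returns alone avoids this dependence. Two assets already generate every vector of expert returns in $[0,1]^k$. By (2), such a method has worst-case regret at least $n\ln(k/n)$.

For binary prediction with logarithmic loss, general expert classes have been studied through sequential entropies (Rakhlin and Sridharan 2015; Bilodeau et al. 2020; Jia et al. 2025). For the square loss, convex aggregation has a transition at $k\approx\sqrt n$, both in statistics (Tsybakov 2003) and online (Gerchinovitz and Yu 2014). These are the closest analogues of Theorem 3. To our knowledge, neither the joint dependence on $n,m,k$ for portfolios nor the leading constants for general $k>m$ were known.

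Several of our tools come from elsewhere:

- Linearizing the loss in order to compete with mixtures is the gradient trick (Cesa-Bianchi and Lugosi 2006).
- The quantity $\mu_t$ was used for bandits with expert advice by McMahan and Streeter (2009). Lemma 2 is a relative of the implicit-exploration inequality of Neu (2015).
- Random rounding of the comparator is Maurey's method, as used by Gerchinovitz and Yu (2014). Quadratically spaced grids are familiar in universal coding (Shamir 2006).
- The lower bounds use the mutual-information method (Davisson et al. 1981) and random experts (Cesa-Bianchi et al. 1997).

### 3.3 Weak Aggregating Algorithm

The WAA (Kalnishkan and Vyugin 2008) is exponential weighting with a decreasing learning rate. Fix a prior $\boldsymbol\omega\in\Delta_k$ with positive entries and rates $\lambda_1\ge\lambda_2\ge\dots>0$. Given gains $r_{t,j}$ with sums $H_{t,j}=\sum_{s\le t}r_{s,j}$, its weights are

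$$
w_{t,j}=\frac{\omega_je^{\lambda_tH_{t-1,j}}}{\sum_l\omega_le^{\lambda_tH_{t-1,l}}}.\tag{3}
$$

We use the following form of its standard analysis.

**Lemma 1** *If $\sum_jw_{t,j}e^{\lambda_tr_{t,j}}\le1$ for all $t\le n$, then $\sum_ju_jH_{n,j}\le \mathrm{KL}(\mathbf u\|\boldsymbol\omega)/\lambda_n$ for all $\mathbf u\in\Delta_k$.*

*Proof* Let $W_t(\lambda)=\lambda^{-1}\ln\sum_j\omega_je^{\lambda H_{t,j}}$. It is nondecreasing in $\lambda$ by the power mean inequality, and $W_0=0$. The hypothesis says that $W_t(\lambda_t)\le W_{t-1}(\lambda_t)$. By induction, $W_n(\lambda_n)\le0$. Jensen's inequality gives $\lambda_n\sum_ju_jH_{n,j}-\mathrm{KL}(\mathbf u\|\boldsymbol\omega)\le\lambda_nW_n(\lambda_n)$. □

We also *split capital*: the initial wealth is divided among countably many strategies, with no later transfers. The result is again a strategy, and its wealth is the corresponding weighted sum of their wealths.

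## 4 Envelope Strategies

### 4.1 Formulation

The first strategy is *Weak Aggregation with Envelope Smoothing* (WAES). It moves the weighted advice towards the envelope by half the learning rate. It then scores each expert by its return relative to the smoothed vector.

**Algorithm 2** WAES strategy

Set $H_{0,j}=0$ for all $j$. For $t=1,2,\dots$:

1. Receive the advice, compute $\mathbf w_t$ by (3), and put $\bar{\mathbf p}_t=\mathbf p_t(\mathbf w_t)$.
2. Put $\alpha_t=\min\{\lambda_t/2,1\}$ and $\mathbf c_t=(1-\alpha_t)\bar{\mathbf p}_t+\alpha_t\mathbf v_t$.
3. Hold $\mathbf b_t=\mathbf c_t/\|\mathbf c_t\|_1$.
4. Receive $\mathbf x_t$ and set $g_{t,j}=\dfrac{\mathbf p_{t,j}\cdot\mathbf x_t}{\mathbf c_t\cdot\mathbf x_t}$ and $H_{t,j}=H_{t-1,j}+g_{t,j}-1$.

Each period takes $O(km)$ operations.

The second strategy, the *Square Grid Mixture* SGM($\beta$), serves to determine the minimax regret and is not computationally efficient. For $\mathbf z\in\{0,1,2,\dots\}^k$, let $S_n^{\mathbf z}$ be the wealth of the portfolios

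$$
\mathbf b_t^{\mathbf z}=\frac{\sum_jz_j^2\,\mathbf p_{t,j}+3\mathbf v_t}{\|\mathbf z\|_2^2+3\mu_t}.
$$

For $\beta>0$, SGM($\beta$) splits its capital among these strategies with shares

$$
\omega_\beta(\mathbf z)=M(\beta)^{-k}e^{-\beta\|\mathbf z\|_2^2},\qquad M(\beta)=\sum_{i\ge0}e^{-\beta i^2}.
$$

Since $\mathbf v_t\ge\mathbf p_t(\mathbf u)$ coordinatewise, the single strategy $\mathbf b_t^{\mathbf 0}=\mathbf v_t/\mu_t$ has regret at most $n\ln m$.

### 4.2 Competitive Analysis

The next lemma takes the place of a lower bound on the price relatives.

**Lemma 2** *In every period, WAES satisfies $\sum_jw_{t,j}e^{\lambda_tg_{t,j}}\le e^{\lambda_t}$.*

*Proof* Drop the index $t$. If $\lambda\ge2$, then $\mathbf c=\mathbf v$ and every $g_j\le1$.

Let $\lambda<2$. Ignore the assets with $v_i=0$, which nobody holds. The numbers $c_ix_i/(\mathbf c\cdot\mathbf x)$ form a probability vector, and $g_j$ is the average of $p_{j,i}/c_i$ under it. By convexity, it suffices to prove for each $i$ that

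$$
\sum_jw_je^{\lambda p_{j,i}/c_i}\le e^\lambda.\tag{4}
$$

Put $s=\bar p_i/v_i\in[0,1]$ and $y=\lambda v_i/c_i$. From $c_i/v_i=\lambda/2+(1-\lambda/2)s$ we get

$$
\lambda\le y\le2,\qquad s=\frac{\lambda(2-y)}{y(2-\lambda)}.
$$

Bound the exponential by its chord over $p_{j,i}\in[0,v_i]$. The left side of (4) is then at most

$$
1+s(e^y-1)=1+\frac{\lambda F(y)}{2-\lambda},\qquad F(y)=\frac{(2-y)(e^y-1)}y=2-\sum_{r\ge2}\frac{r-1}{(r+1)!}\,y^r .
$$

The series shows that $F$ decreases on $(0,\infty)$. So the bound is at most $1+\lambda F(\lambda)/(2-\lambda)=e^\lambda$. □

**Theorem 1** *For all advice, all price relatives, all $n$ and all $\mathbf u\in\Delta_k$, WAES satisfies*

$$
\ln S_n(\mathbf u)-\ln S_n\le\frac{\mathrm{KL}(\mathbf u\|\boldsymbol\omega)}{\lambda_n}+\frac12\sum_{t=1}^n\lambda_t(\mu_t-1).\tag{5}
$$

*With the uniform prior, the constant rate $\lambda=\sqrt{2\ln k/((m-1)n)}$ gives $\mathrm{Reg}_n\le\sqrt{2(m-1)n\ln k}$. The horizon-free rates $\lambda_t=\sqrt{\ln k/D_t}$ give, for all $n$,*

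$$
\mathrm{Reg}_n\le2\sqrt{D_n\ln k}\le2\sqrt{(m-1)n\ln k}.\tag{6}
$$

*In the latter case, the strategy follows the unanimous advice as long as $D_t=0$.*

*Proof* We have $\|\mathbf c_t\|_1=1+\alpha_t(\mu_t-1)$. Using $\ln y\le y-1$ twice,

$$
\ln\frac{\mathbf p_t(\mathbf u)\cdot\mathbf x_t}{\mathbf b_t\cdot\mathbf x_t}=\ln\sum_ju_jg_{t,j}+\ln\|\mathbf c_t\|_1\le\sum_ju_j(g_{t,j}-1)+\frac{\lambda_t}2(\mu_t-1).
$$

Sum over $t$ and apply Lemmas 1 and 2 with $r_{t,j}=g_{t,j}-1$. This proves (5).

For the uniform prior, $\mathrm{KL}(\mathbf u\|\boldsymbol\omega)\le\ln k$, which gives the constant-rate bound. Periods with $D_t=0$ contribute no regret and can be deleted. In the other periods, $(\mu_t-1)/\sqrt{D_t}\le2(\sqrt{D_t}-\sqrt{D_{t-1}})$, and (6) follows. □

**Corollary 1** *Given any $k$ experts, divide half of the capital equally among them. With the other half, run horizon-free WAES on these experts together with the $m$ single-asset experts. For every market and every $n$, the regret is at most $\ln(2k)$ against each of the $k$ experts, and at most*

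$$
2\sqrt{(m-1)n\ln(k+m)}+\ln2
$$

*against every constantly rebalanced mixture of experts and assets. In particular, the strategy is universal. It uses no stages and takes $O(km)$ operations per period.*

*Proof* The wealth is at least $1/(2k)$ times that of each expert, and at least half that of WAES. Apply (6) to the enlarged pool. The single-asset experts add only $O(m)$ operations per period. □

With EG experts, Corollary 1 strengthens Theorems 3 and 4 of Yang et al. (2020). If the pool also contains a strategy with logarithmic regret against BCRP, that guarantee is inherited at the additive cost $\ln(2k)$.

We turn to SGM. Fix $\mathbf u\in\Delta_k$ and a real $N>0$. Let $i_j=\lfloor\sqrt{Nu_j}\rfloor$, and let $Z_j\in\{i_j,i_j+1\}$ be independent random variables with $\mathbb EZ_j^2=Nu_j$.

**Lemma 3** *In every period,*

$$
\mathbb E\ln\frac{\mathbf p_t(\mathbf u)\cdot\mathbf x_t}{\mathbf b_t^{\mathbf Z}\cdot\mathbf x_t}\le\ln\Big(1+\frac{3\mu_t}N\Big).
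$$

*Proof* Let $U$ take values in $\{\ell,h\}=\{i^2,(i+1)^2\}$, where $i\ge0$ is an integer, and let $\nu=\mathbb EU$. We first show that, for every $A\ge0$ and with $0/0=0$,

$$
\nu\,\mathbb E\frac1{A+U+3}\le\mathbb E\frac U{A+U}.\tag{7}
$$

We may assume $\nu>0$. Put $f(s)=1/(A+s)$, and define $U^*$ by $\mathbb P(U^*=s)=s\,\mathbb P(U=s)/\nu$. Then (7) reads $\mathbb Ef(U+3)\le\mathbb Ef(U^*)$. For $i\le1$ this holds because $U^*\le h\le\ell+3\le U+3$.

For $i\ge2$, note that

$$
\mathbb EU^*-\mathbb EU=\frac{(\nu-\ell)(h-\nu)}\nu=\ell+h-\nu-\frac{\ell h}\nu\le(\sqrt h-\sqrt\ell)^2=1 .
$$

On $\{\ell,h\}$, the function $f$ agrees with an affine function of slope $-f(\ell)f(h)$. Hence $\mathbb Ef(U^*)\ge\mathbb Ef(U)-f(\ell)f(h)$. Since $3\ell\ge h+3$, we also have

$$
f(U)-f(U+3)=3f(U)f(U+3)\ge3f(h)f(h+3)\ge f(h)f(\ell).
$$

These two inequalities prove (7).

Now drop $t$ and scale $\mathbf x$ so that $\mathbf v\cdot\mathbf x=1$. Put $y_j=\mathbf p_j\cdot\mathbf x\in[0,1]$ and $Y=\sum_jZ_j^2y_j$. For $y_j>0$, condition on the other coordinates and apply (7) with $U=Z_j^2$ and $A=\sum_{l\ne j}Z_l^2y_l/y_j$. As $3/y_j\ge3$, this gives

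$$
Nu_jy_j\,\mathbb E\frac1{Y+3}\le\mathbb E\frac{Z_j^2y_j}Y .
$$

Summing over $j$ yields $\mathbb E\big[N\,\mathbf p(\mathbf u)\cdot\mathbf x/(Y+3)\big]\le1$. Finally,

$$
\ln\frac{\mathbf p(\mathbf u)\cdot\mathbf x}{\mathbf b^{\mathbf Z}\cdot\mathbf x}=\ln\frac{N\,\mathbf p(\mathbf u)\cdot\mathbf x}{Y+3}+\ln\frac{\|\mathbf Z\|_2^2+3\mu}N .
$$

Apply Jensen's inequality to each term, using $\mathbb E\|\mathbf Z\|_2^2=N$. □

For the rest of this section, $2\le m\le k$ and $R=R(n,m,k)$. The quantities $\rho,L,\psi$ are as in (1). When $\rho<1$, we write $a=\sqrt{mL/n}$.

**Theorem 2**

*(a) If $\rho\ge1$, then SGM($1/\rho$) has $\mathrm{Reg}_n\le\frac{k-1}2\ln\rho+13k\le13\psi$.*

*(b) If $\rho<1$, then SGM($L$) has $\mathrm{Reg}_n\le6\psi$.*

*(c) One strategy, independent of $n$, has $\mathrm{Reg}_n\le28\,\psi(n,m,k)$ for all $n$.*

*Proof* Sum Lemma 3 over $t$, and note that $\mathbb E[-\ln\omega_\beta(\mathbf Z)]=k\ln M(\beta)+\beta N$. Thus, for every $\mathbf u$ and $N$, some $\mathbf z$ in the support of $\mathbf Z$ satisfies

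$$
\ln\frac{S_n(\mathbf u)}{\omega_\beta(\mathbf z)S_n^{\mathbf z}}\le k\ln M(\beta)+\beta N+n\ln\Big(1+\frac{3m}N\Big).\tag{8}
$$

(a) Comparison with an integral gives $M(1/\rho)\le1+\frac12\sqrt{\pi\rho}\le2\sqrt\rho$. Choose $j$ with $u_j\ge1/k$, and put $\sigma=\sqrt{k\rho u_j}\ge\sqrt\rho\ge1$.

For each integer $s$ with $\lceil\sigma\rceil\le s<2\lceil\sigma\rceil$, apply (8) with $N=s^2/u_j$. Since $\sigma\le s\le3\sigma$, we have $k\rho\le N\le9k\rho$. The right side of (8) is therefore at most $k\ln(2\sqrt\rho)+9k+3k$.

For this $N$, the coordinate $Z_j$ equals $s$ surely, so different values of $s$ give different vectors $\mathbf z$. There are at least $\sqrt\rho$ such values. Adding their contributions to $S_n=\sum_{\mathbf z}\omega_\beta(\mathbf z)S_n^{\mathbf z}$ lowers the bound by $\frac12\ln\rho$, which proves (a).

(b) Since $L>1$ and $k\ge\max\{m,\sqrt{nm}\}$,

$$
k\ln M(L)\le\frac{ke^{-L}}{1-e^{-1}}\le k\rho=\frac{nm}k\le n\min\{1,a\}.
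$$

If $a>m$, the term $\mathbf z=\mathbf 0$ gives regret at most $n+n\ln m\le2\psi$.

If $a\le m$, take $N=(n/L)\min\{1,a\}$, so that $m/N=\max\{a,a^2\}$. We have $1+3\max\{a,a^2\}\le(1+a)^3$ and $\min\{1,a\}\le\ln(1+a)/\ln2$. So the right side of (8) is at most $(2/\ln2+3)\,n\ln(1+a)\le6\psi$.

(c) Give half of the capital to $\mathbf b^{\mathbf 0}$, and a share $2^{-|r|}/6$ to SGM($2^r$) for each integer $r$. Note that $\psi\ge\ln2$ always. If $\rho<1$ and $a>m$, the first half gives regret at most $\ln2+n\ln m\le2\psi$.

Otherwise, let $\beta^*$ be the parameter in (a) or (b), and choose $2^r\in[\beta^*,2\beta^*)$. Replacing $\beta^*$ by $2^r$ does not increase $M$ and at most doubles $\beta N$. Hence SGM($2^r$) has regret at most $22\psi$.

Its share of the capital costs at most $\ln12+|\ln\beta^*|$, and $\ln 12\le4\psi$. In case (a), $|\ln\beta^*|=\ln\rho\le\psi$. In case (b), $|\ln\beta^*|=\ln L\le2\ln(1+na)\le2\psi$. The total is at most $28\psi$. □

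### 4.3 Optimality

Both lower bounds use the same random advice. In each period, each of the experts $1,\dots,k-1$ holds a single asset, chosen uniformly and independently. Expert $k$ holds the uniform portfolio. The vector $\mathbf x_t$ is the unit vector of a winning asset $I_t$. We say that expert $j<k$ *hits* in period $t$ if it holds $I_t$.

**Lemma 4** $R\ge\frac{k-1}2\ln(\rho/70)$.

*Proof* Draw $u_1,\dots,u_{k-1}$ uniformly from $[0,1/(k-1)]$, independently of each other and of the advice. Let $u_k=1-\sum_{j<k}u_j$. Given $\mathbf u$ and the advice, draw the winners independently, with $I_t$ distributed as $\mathbf p_t(\mathbf u)$.

For fixed advice, the wealth $\prod_tb_{t,I_t}$ of any strategy is a probability distribution on sequences of winners. Their true law given $\mathbf u$ is $S_n(\mathbf u)$. So $\mathbb E\ln(S_n(\mathbf u)/S_n)$ is at least the conditional mutual information of $\mathbf u$ and the winners given the advice. This equals $\mathrm I(\mathbf u;\mathcal D)$, where $\mathcal D$ consists of the advice and the winners. By independence of $u_1,\dots,u_{k-1}$,

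$$
R\ge\mathrm I(\mathbf u;\mathcal D)\ge\sum_{j<k}\mathrm I(u_j;\mathcal D).
$$

Given $\mathbf u$, the number $B_j$ of hits of expert $j$ is binomial with parameters $n$ and $q_j=\frac1m+(1-\frac1m)u_j$. As $k\ge m$, we have $\frac1m\le q_j\le\frac2m$. The estimator $\hat u_j=(B_j/n-1/m)/(1-1/m)$ is conditionally unbiased, with variance

$$
\frac{q_j(1-q_j)}{n(1-1/m)^2}\le\frac4{nm}.
$$

The Gaussian law maximizes differential entropy for a given second moment. Hence the differential entropy of $u_j$ given $\mathcal D$ is at most $\frac12\ln(8\pi e/(nm))$. Its unconditional entropy is $-\ln(k-1)$. Since $8\pi e<70$, we obtain $\mathrm I(u_j;\mathcal D)\ge\frac12\ln(\rho/70)$. □

**Lemma 5** *Suppose that $L\ge8$, that $0<\theta<\theta'\le m-1$, and that $\gamma=\dfrac{m(1+\theta')}{n(\theta'-\theta)^2}<1$. Put*

$$
T=\frac1{10}\exp\left(\frac L2-\frac{n\,\mathrm{kl}\big(\frac{1+\theta'}m,\frac1m\big)+\ln2}{1-\gamma}\right).
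$$

*Then $R\ge n\ln\big(1+\theta(1-e^{-T})\big)-n\ln\big(1+\sqrt{m/n}\big)$.*

*Proof* Draw the winners uniformly, independently of each other and of the advice. By Jensen's inequality, every strategy has $\mathbb E\ln S_n\le-n\ln m$. The hit indicators are independent Bernoulli variables with mean $1/m$.

Call an expert *good* if it has at least $n(1+\theta)/m$ hits, and let $P$ be the probability of this event. If the hit probability were $(1+\theta')/m$, the event would have probability $P'\ge1-\gamma$, by Chebyshev's inequality. The data-processing inequality gives

$$
n\,\mathrm{kl}\Big(\frac{1+\theta'}m,\frac1m\Big)\ge\mathrm{kl}(P',P)\ge(1-\gamma)\ln\frac1P-\ln2 .
$$

Form $N=\lceil\sqrt{nm}\rceil$ disjoint groups of $G=\lfloor(k-1)/N\rfloor$ random experts. Since $k=\sqrt{nm}\,e^{(L-1)/2}$ and $L\ge8$,

$$
G-1\ge\tfrac14e^{(L-1)/2}-2\ge\tfrac1{10}e^{L/2}.
$$

Hence $(G-1)P\ge T$.

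In each group, select in hindsight the first good expert among the first $G-1$ members. If there is none, select the last member, whose hits are independent of that event. The expected number $nq$ of hits of the selected expert satisfies

$$
mq\ge1+\theta\big(1-(1-P)^{G-1}\big)\ge1+\theta(1-e^{-T}).
$$

The selection depends only on total numbers of hits. By symmetry in time, the selected expert hits with probability $q$ in each period. The groups are independent, so the number $B_t$ of selected experts that hit in period $t$ is binomial with parameters $N$ and $q$.

Let $\mathbf u$ put weight $1/(N+m)$ on each selected expert and $m/(N+m)$ on expert $k$. Its return in period $t$ is $(B_t+1)/(N+m)$. Since

$$
\mathbb E\frac1{B_t+1}=\frac{1-(1-q)^{N+1}}{(N+1)q},
$$

Jensen's inequality gives $\mathbb E\ln(B_t+1)\ge\ln((N+1)q)$. The expected regret is therefore at least $n\ln(mq)-n\ln\frac{N+m}{N+1}$. Finally, $\frac{N+m}{N+1}\le1+\sqrt{m/n}$. □

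**Theorem 3** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $2\le m\le k$,*

$$
c\,\psi(n,m,k)\le R(n,m,k)\le13\,\psi(n,m,k).
$$

*Proof* The upper bound is Theorem 2. For the lower bound, we first show that

$$
R\ge\sqrt{nm}/3000\qquad\text{if } m<4n\text{ and }k\ge\sqrt{nm}/500.\tag{9}
$$

Put $k'=\lfloor\sqrt{nm}/500\rfloor\le k$. If $k'\le1$, then (9) follows from $R\ge\ln2$. Otherwise put $m'=\min\{m,k'\}$, so that $nm'/k'^2\ge\min\{500^2,n/k'\}\ge250$. Monotonicity and Lemma 4 give

$$
R\ge R(n,m',k')\ge\frac{k'-1}2\ge\frac{k'+1}6,
$$

which proves (9).

*Case $\rho\ge1$.* If $\rho\ge500^2$, then $\rho/70\ge\sqrt{e\rho}$, and Lemma 4 gives $R\ge\psi/8$. Otherwise (9) applies, because $m^2\le k^2\le nm$. It suffices, since $\psi\le2k\sqrt\rho=2\sqrt{nm}$.

*Case $\rho<1$.* Put $s=\sqrt{m/n}$ and $\theta=\min\{a,m\}/10$, so that $\psi=n\ln(1+10\theta)$.

Suppose first that $25s^2>\min\{\theta,\theta^2\}$. Then $\theta\le5s+25s^2$. Hence $1+10\theta\le(1+25s)^2$ and $\psi\le50\,n\ln(1+s)$. If $s\ge2$, then (2) gives $R\ge n\ln s^2\ge n\ln(1+s)$. If $s<2$, then (9) gives $R\ge ns/3000\ge n\ln(1+s)/3000$.

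Suppose now that $25s^2\le\min\{\theta,\theta^2\}$. Then $L=a^2/s^2\ge2500$. Apply Lemma 5 with $\theta'=2\theta\le m-1$. We have $\gamma=s^2(1+2\theta)/\theta^2\le3/25<1/2$. Bounding relative entropy by the $\chi^2$ divergence,

$$
n\,\mathrm{kl}\Big(\frac{1+\theta'}m,\frac1m\Big)\le\frac{n\theta'^2}{m-1}\le\frac{8n\theta^2}m\le0.08L .
$$

Thus $T\ge e^{0.34L}/40\ge1$, and $1-e^{-T}\ge1/2$. Moreover, $(1+s)^2\le1+\frac25\theta+\frac1{25}\theta\le1+\theta/2$. Lemma 5 and concavity of the logarithm give $R\ge\frac n2\ln(1+\theta/2)\ge\psi/40$. □

**Theorem 4**

*(a) If $m\le k\le\sqrt{nm}$, then*

$$
-3k\le R(n,m,k)-\frac{k-1}2\ln\frac{nm}{k^2}\le13k .
$$

*(b) Along any sequence of triples $(n,m,k)$ with $L\to\infty$ and $mL/n\to0$,*

$$
R(n,m,k)=(1+o(1))\sqrt{(m-1)\,n\ln\frac{k^2}{nm}} .
$$

*(c) If $m$ is fixed, $n\to\infty$ and $(\ln k)/n\to\kappa\in(0,\infty)$, then $R(n,m,k)/n\to\ln(mq_\kappa)$, where*

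$$
q_\kappa=\max\{q\in[1/m,1]:\mathrm{kl}(q,1/m)\le\kappa\}.
$$

*Proof* (a) Combine Theorem 2(a) and Lemma 4.

(b) *Lower bound.* Fix $\delta\in(0,1/2)$ and put $\theta_0=\sqrt{(m-1)L/n}$, which tends to $0$. Apply Lemma 5 with $\theta=(1-2\delta)\theta_0$ and $\theta'=(1-\delta)\theta_0$. Then $\gamma=O(1/(\delta^2L))\to0$.

Taylor's formula gives $\mathrm{kl}(q,p)\le(q-p)^2/(2p(1-q))$ for $p\le q<1$. Therefore

$$
n\,\mathrm{kl}\Big(\frac{1+\theta'}m,\frac1m\Big)\le\frac{n\theta'^2}{2(m-1-\theta')}=\Big(\frac{(1-\delta)^2}2+o(1)\Big)L .
$$

It follows that $T\to\infty$, and

$$
R\ge(1-2\delta-o(1))\sqrt{(m-1)nL}-\sqrt{nm}.
$$

The last term is negligible because $L\to\infty$, and $\delta$ is arbitrary.

*Upper bound.* Put $N=\lceil\sqrt{nm}/L\rceil\le k$ and $K=\ln(4k/N)$. For each vector $\mathbf h$ of $k$ nonnegative integers with sum $N$, run WAES with

$$
\omega_j=\frac{h_j}{2N}+\frac1{2k},\qquad\lambda=\sqrt{\frac{2K}{(m-1)n}}.
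$$

Split the capital equally among these copies. Their number is $\binom{k+N-1}N\le(2ek/N)^N\le e^{N(K+1)}$.

Given $\mathbf u$, choose $\mathbf h$ with $h_j\ge\lfloor Nu_j\rfloor$ for all $j$. If $Nu_j\ge1$, then $u_j/\omega_j\le4$. Otherwise $u_j/\omega_j\le2k/N$. Hence $\mathrm{KL}(\mathbf u\|\boldsymbol\omega)\le K$, and (5) gives

$$
R\le N(K+1)+\sqrt{2(m-1)nK}.
$$

Here $K\le L/2+\ln L+1$. The first term is thus $O(\sqrt{nm}+L)=o(\sqrt{nmL})$. The second is at most $(1+o(1))\sqrt{(m-1)nL}$.

(c) *Lower bound.* Fix $0<\theta<\theta'<mq_\kappa-1$. In Lemma 5 we have $\gamma\to0$, $L/(2n)\to\kappa$ and $\mathrm{kl}(\frac{1+\theta'}m,\frac1m)<\kappa$. Hence $T\to\infty$ and $\liminf R/n\ge\ln(1+\theta)$. Let $\theta\uparrow mq_\kappa-1$.

*Upper bound.* If $q_\kappa=1$, use $R\le n\ln m$. Otherwise let $\Lambda(\lambda)=\ln(1+(e^\lambda-1)/m)$, and choose $\lambda>0$ with $\Lambda'(\lambda)=q_\kappa$. Then

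$$
\kappa=\mathrm{kl}(q_\kappa,1/m)=\lambda q_\kappa-\Lambda(\lambda).
$$

Put $\xi=(e^\lambda-1)/m$ and

$$
\varphi(s)=\frac\lambda{\ln(1+\xi/s)}=\frac\lambda\xi\int_0^1s^r(s+\xi)^{1-r}\,dr,\qquad\varphi(0)=0 .
$$

The integral shows that $\varphi$ is concave. Also $\varphi(1/m)=1$.

Run Algorithm 2 with the uniform prior and constant rate $\lambda$, but with $c_{t,i}=\varphi(\bar p_{t,i})$. By concavity, $\|\mathbf c_t\|_1\le m$. For each asset with $\bar p_{t,i}>0$, the chord bound on $[0,1]$ gives

$$
\sum_jw_{t,j}e^{\lambda p_{t,j,i}/c_{t,i}}\le1+\bar p_{t,i}\big(e^{\lambda/c_{t,i}}-1\big)=1+\xi=e^{\Lambda(\lambda)}.
$$

The convexity step in Lemma 2 now yields $\sum_jw_{t,j}e^{\lambda g_{t,j}}\le e^{\Lambda(\lambda)}$. The product of the left sides over $t$ telescopes to $\frac1k\sum_j\exp(\lambda\sum_tg_{t,j})$. Hence $\sum_tg_{t,j}\le(\ln k+n\Lambda(\lambda))/\lambda$ for every $j$. By concavity of the logarithm,

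$$
\ln\frac{S_n(\mathbf u)}{S_n}\le\sum_{t=1}^n\ln\Big(m\sum_ju_jg_{t,j}\Big)\le n\ln\Big(m\,\frac{(\ln k)/n+\Lambda(\lambda)}\lambda\Big)=n\ln(mq_\kappa)+o(n).\qquad\square
$$

Two consequences follow from Theorems 1, 3 and 4.

First, for a fixed number of assets, regret $o(n)$ against all mixtures is achievable if and only if $\ln k=o(n)$.

Second, WAES itself is optimal for large pools. If $k^{2-\varepsilon}\ge nm$ and $m\ln k\le n$, its regret bound is within a factor $O(\varepsilon^{-1/2})$ of $R$. If $\ln(nm)=o(\ln k)$ and $m\ln k=o(n)$, its constant-rate version has regret at most $(1+o(1))R$.

## 5 Numerical Comparison

We report no market experiments. Table 1 evaluates the worst-case guarantees at $n=5651$ and $m=4$, the size of the four-stock NYSE examples of Yang et al. (2020), who used $k=20$.

**Table 1** Approximate values of the regret bounds

| Benchmark | Guarantee | $k=20$ | $k=10^3$ | $k=10^5$ |
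|---|---|---|---|---|
| Best expert | Yang et al., Theorem 3 | $6.2\times10^5$ | $1.6\times10^9$ | $1.6\times10^{13}$ |
| Best expert | Corollary 1 | 3.7 | 7.6 | 12.2 |
| Best mixture of experts and assets | Cover–Ordentlich on $k+m$ assets | 100 | 4334 | $4.3\times10^5$ |
| Best mixture of experts and assets | Corollary 1 | 465 | 685 | 884 |

The second row comes from the classical device of splitting capital. The last row is the new guarantee. For a small pool, the Cover–Ordentlich bound is smaller, as Theorem 4(a) suggests. Its growth in $k$ is linear, however, while the last row grows as $\sqrt{\ln k}$.

## 6 Conclusion

We have extended the universality theorem for aggregated EG strategies to all constantly rebalanced mixtures of arbitrary experts and assets. The strategy needs no stages and no bound on the price relatives, and its cost has the same order as that of WAEG. We have also determined the minimax regret against mixtures up to absolute constants for all $n$, $m$ and $k$, with exact leading constants in three regimes.

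Some questions remain. The strategies in Theorems 2 and 4(b) are not efficient, and we do not know an efficient strategy of optimal order near $k=\sqrt{nm}$. The leading constant at that transition is also open. Finally, our lower bounds concern worst-case advice, so particular pools of EG experts may admit smaller regret.
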